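# INVERSE SQUARE OUTPUT ERROR OF MASKED DIFFUSION WITHOUT WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion sampler saves model evaluations by drawing many tokens independently at each step. For length $L$ and $T$ steps, the relative entropy between its trajectory and the true one can be of order $L/T$. For independent pairs of correlated bits, the error of the final output is known to be only of order $L/T^2$. We show that this gain needs neither independent blocks nor weak dependence. We first give an exact formula for the output error of every target with full support, and bound it through influences averaged over masked states. We then treat ferromagnetic targets. These include Ising models on all graphs of bounded degree at every temperature, mean field models, and noisy observations of arbitrary log-supermodular laws. With a single cubic schedule, the unmodified sampler has output error $O(L/T^2)$ throughout this class once $T\ge C\sqrt{L\log L}$. This rate is minimax optimal. The choice of schedule matters, since uniform increments need $\Omega(L)$ steps on the same class.

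## 1 INTRODUCTION

Masked diffusion models produce a sequence by filling masked positions over several steps (Austin et al., 2021; Sahoo et al., 2024). Each step evaluates a denoiser once and draws a random set of tokens independently from their conditional marginals. Dependence among these tokens is lost even when the denoiser is exact. The practical question is how much of this loss remains visible in the finished sequence.

Most analyses bound the output error by the error accumulated along the sampling path (Li & Cai, 2025; Lavenant & Zanella, 2025; Chen et al., 2026). Anonymous (2026) shows that this can be wasteful. For independent noisy pairs, the optimal path error is $\Theta(L/T)$ and the optimal output error is $\Theta(L/T^2)$, so order $\sqrt L$ steps suffice at fixed accuracy. That proof computes the output law of one pair and multiplies over pairs. However, it gives no information when dependence connects the whole sequence. One token may then shift the predictions at all other positions, and an early error may select the wrong global phase.

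In this paper, we extend the inverse square law to such targets, with the same sampler, masking channel and divergence. Our contributions are the following.

(i) We express the output error exactly for every target with full support and every schedule (Theorem 1). We deduce a bound of second order in the step size, in which influences enter through averages under the true masked law (Theorem 2).

(ii) Our main result covers every ferromagnetic target whose visible tokens have bounded total coupling. The schedule $\alpha_t=(1-t/T)^3$ gives output error at most $CL/T^2$ for $T\ge C\sqrt{L\log L}$ (Theorem 4). The coupling bound can be any constant, so critical and low temperature models are included. In this range of $T$, independent pairs are the hardest ferromagnets up to a constant factor (Corollary 5).

(iii) We show that uniform increments, which are optimal for pairs, have output error $\Omega(L/T)$ on a simple ferromagnet whenever $T\le cL$ (Proposition 6).

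## 2 Preliminaries

**Masked States and the Canonical Sampler.** Let $X\sim p$ have full support on $\mathcal X^L$, where $2\le|\mathcal X|<\infty$ and $L\ge2$. A state $z$ assigns a token or a mask to each position. Write $S(z)$ for its revealed positions and $p(z)$ for the probability that $X$ agrees with $z$ on them. The state $z-i$ is $z$ with position $i$ masked, and $z^{i\leftarrow y}$ is $z$ with token $y$ at position $i$. The true law at retention level $s\in[0,1]$ is

$$P_s(z)=s^{|S(z)|}(1-s)^{L-|S(z)|}p(z).$$

We let $Z_s\sim P_s$ be obtained by masking $X$. For a masked position $i$, put $\mu_i(y\mid z)=p(z^{i\leftarrow y})/p(z)$. The target has *floor* $\delta>0$ if all these probabilities are at least $\delta$.

A schedule is a sequence $1=\alpha_0>\dots>\alpha_T=0$. We list its nodes in increasing order as $s_k=\alpha_{T-k}$. The *canonical sampler* starts fully masked. In the step from $s_k$ to $s_{k+1}$, each masked position $i$ is independently revealed with probability $(s_{k+1}-s_k)/(1-s_k)$. Its token is drawn independently from $\mu_i(\cdot\mid z)$, where $z$ is the state before the step. The final sequence has law $Q_0$, and the *output error* is $D_{\rm KL}(p\|Q_0)$. Logarithms are natural.

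**Ferromagnetic Targets.** A nonnegative function $\nu$ on a Boolean cube is *log-supermodular* if $\nu(u\vee u')\nu(u\wedge u')\ge\nu(u)\nu(u')$ for all $u,u'$. Consider spins $\sigma\in\{0,1\}^{L+n}$, with any $n\ge0$, distributed proportionally to

$$\nu(\sigma_{L+1},\dots,\sigma_{L+n})\exp\Big(\sum_{i\le L}\theta_i\sigma_i+\sum_{i\le L,\ k>i}J_{ik}\sigma_i\sigma_k\Big).\tag{1}$$

Here $\nu\not\equiv0$ is log-supermodular, $J_{ik}=J_{ki}\ge0$, and the fields $\theta_i$ have arbitrary signs. The class $\mathcal F_L(\kappa)$ consists of the laws of $X=(\sigma_1,\dots,\sigma_L)$ in models satisfying

$$|\theta_i|+\sum_{k\ne i}J_{ik}\le\kappa\qquad\text{for every }i\le L.$$

Its members have floor $\delta=1/(1+e^\kappa)$. Interactions among the hidden spins may have any order and any strength.

Taking $n=0$ gives all ferromagnetic Ising models of bounded degree with bounded fields, as well as the Curie–Weiss model, at any fixed temperature. Another example starts from any log-supermodular law on $\{0,1\}^L$ and flips each bit independently with probability $\eta/2$, where $\eta\in(0,1)$. The result lies in $\mathcal F_L(\kappa)$ with $\kappa=3\log((2-\eta)/\eta)$.

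The pair target of Anonymous (2026) is the instance of this last construction that starts from $\lfloor L/2\rfloor$ independent pairs of equal fair bits, with one more fair bit if $L$ is odd. Corollary 3 of that paper shows that uniform increments are optimal for it and that

$$\frac{\lfloor L/2\rfloor(1-\eta)^2}{2T^2}\le\min_{\{\alpha_t\}}D_{\rm KL}(p\|Q_0)\le\frac{\lfloor L/2\rfloor(1-\eta)^2}{\eta T^2}.\tag{2}$$

## 3 Bounding the Output Error of General Targets

We first write the output error as an integral over retention levels (Section 3.1). We then bound the integrand by quantities that depend only on the target and the step size (Section 3.2). This section makes no ferromagnetic assumption.

### 3.1 Expressing the Output Error Exactly

An *insertion* is a triple $e=(z,i,y)$ with $i$ masked in $z$. We write

$$e^-=z,\qquad e^+=z^{i\leftarrow y},\qquad \mu(e)=\mu_i(y\mid z),\qquad m(e)=\frac{P_s(e^-)\mu(e)}{1-s}=\frac{P_s(e^+)}{s}.$$

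Thus $m(e)$ is the probability flow through $e$ under exact unmasking. Dependence on $s$ is usually suppressed.

For $s\in[s_k,s_{k+1})$, set $h=s_{k+1}-s$ and $\beta=h/(1-s)$. A *batch* at $z$ is a set $D$ of pairs $(i,y)$ with distinct masked positions. The sampler *restarted at* $(s,z)$ adds a batch drawn from

$$K_z(D)=\beta^{|D|}(1-\beta)^{L-|S(z)|-|D|}\prod_{(i,y)\in D}\mu_i(y\mid z),$$

with $0^0=1$, and then performs the canonical steps from $s_{k+1}$ onward. Let $F_s(z)>0$ be the expectation of $p/Q_0$ at its output, and put $F_1=p/Q_0$. Define a tilted batch law on the support of $K_z$ by

$$G_z(D)=K_z(D)F_{s_{k+1}}(z\cup D)/F_s(z).$$

For $e=(z,i,y)$, set

$$w(e)=\frac{G_z\big((i,y)\in D\big)}{\beta\mu(e)},\qquad R_e(D)=\prod_{(l,u)\in D}\frac{\mu_l(u\mid e^-)}{\mu_l(u\mid e^+)},\qquad \Lambda_e=\mathbb E_{G_{e^+}}R_e.$$

The ratio $w(e)$ measures the tilt on one token. The ratio $R_e$ measures how the rest of a batch is affected by not seeing that token. Let $\psi(w)=w-1-\log w\ge0$.

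**Theorem 1** (Exact output error). *For every target with full support and every schedule,*

$$D_{\rm KL}(p\|Q_0)=\int_0^1\sum_e m(e)\big[-\log\Lambda_e-\psi(w(e))\big]\,ds.\tag{3}$$

*Proof sketch.* The function $\varphi(s)=\mathbb E\log F_s(Z_s)$ runs from zero to the output error. We differentiate it, using the identity $F_s(e^+)/F_s(e^-)=w(e)/\Lambda_e$. The details are in Appendix B.1. □

States in (3) are weighted by the true law, so we never have to describe the states that the sampler visits. Moreover, $\Lambda_e=1$ when $G_{e^+}=K_{e^+}$. A positive contribution therefore requires a tilt, and the term $-\psi(w(e))$ is available to pay for it.

### 3.2 Reducing the Error to Average Influences

For insertions $e$ and $f=(z,l,u)$ with $l$ masked in $e^+$, let

$$d_e(f)=\big|\mu_l(u\mid e^+)-\mu_l(u\mid e^-)\big|.$$

Write $e\to f$ if $e^+=f^-$. Define

$$A(f)=\frac1s\sum_{e:\,e\to f}d_e(f),\qquad B(g)=\frac1{s^2}\sum_{e,f:\,e\to f\to g}d_e(f)\big[d_e(g)+d_f(g)\big],\qquad \zeta=h^2(A^2+B).$$

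The quantity $A$ sums the influences of the revealed tokens on one prediction. The quantity $B$ sums the influences of pairs of revealed tokens, weighted by the dependence within each pair.

**Theorem 2** (Second order output bound). *There are $C,c>0$ depending only on $\delta$ such that, for every target with floor $\delta$, every schedule and every $1\le k\le T$,*

$$D_{\rm KL}(p\|Q_0)\le Ls_k\log\frac1\delta+C\int_{s_k}^1\sum_e m(e)\,\zeta(e)\Big(1+\frac{\mathbf 1\{\zeta(e)>c\}}{\beta}\Big)ds.\tag{4}$$

*Proof sketch.* Expand $R_e$ to first order. The linear term has mean zero without the tilt, so it is controlled by $|w-1|$. The remainder needs two tokens in the batch. Conditioning on one of them gives nearly the tilted law at the next state, where the other token is again controlled by $w$. The discrepancy between these two laws is paid for by the positive part of $\log\Lambda$. Maximizing over $w$ then removes the unknown tilt. Appendix B.2 carries this out. □

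The first term in (4) is a crude charge for the earliest steps. The integral is quadratic in the step size, apart from a penalty for states whose influences are large compared with $1/h$. Such states are allowed, provided they are rare.

## 4 Allowing Dependence across the Whole Sequence

From now on $p\in\mathcal F_L(\kappa)$. Constants $C,c>0$ depend only on $\kappa$ and may change between occurrences.

### 4.1 Controlling Influences through Positivity

Let $\Gamma_{ij}(z)=\operatorname{Cov}(X_i,X_j\mid z)$. These covariances are nonnegative for ferromagnets, but their row sums can be of order $L$. Define

$$v(s)=\sum_{i\ne j}\mathbb E\,\Gamma_{ij}(Z_s-i-j),\qquad Y_i(z)=\sum_{j\in S(z)\setminus\{i\}}\Gamma_{ij}(z-i-j),\qquad Y=\max_{i\le L}Y_i.$$

**Proposition 3** (Influences after random revelation). *Let $s\in(0,1)$.*

*(a) The polynomial $v$ is nonincreasing on $[0,1]$, satisfies $0\le v(s)\le4L/s$, and*

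$$\sum_e m(e)\big[A(e)^2+B(e)\big]\le C\Big(\frac{v(s)}s-v'(s)\Big).$$

*(b) Every insertion satisfies $A(e)^2+B(e)\le CY(e^-)^2/s^2$. For $r\ge1$,*

$$\Pr\big(Y(Z_s)\ge r\big)\le\frac{4L}\delta\exp\Big(-\min\Big\{\frac{r^2}{4Ls},\frac r2\Big\}\Big).$$

*Proof sketch.* A random sample of the tokens estimates $\sum_iX_i$ with mean square error at most $L/s$. Since the covariances cannot cancel, this bounds $v$. The products of covariances in $A^2+B$ are bounded by the rate at which further revelation decreases $v$, up to diagonal terms. For (b), a large $Y_i$ forces a large value of a statistic that is sub-Gaussian for every ferromagnet. See Appendices C.1 to C.3. □

### 4.2 Determining the Minimax Error Rate

Proposition 3 suggests a cost of $\int h^2Ls^{-2}\,ds$. Steps of size $h\approx s^{2/3}/T$ make this integral converge at zero, which leads to a cubic schedule.

**Theorem 4** (Inverse square law for ferromagnets). *For every $\kappa>0$ there is $C_\kappa$ with the following property. Let $p\in\mathcal F_L(\kappa)$ and $T\ge C_\kappa\sqrt{L\log L}$. The canonical sampler with $\alpha_t=(1-t/T)^3$ satisfies*

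$$D_{\rm KL}(p\|Q_0)\le\frac{C_\kappa L}{T^2}.$$

*Proof sketch.* Apply Theorem 2 with $s_k$ of order $T^{-2}$. Part (a) of Proposition 3 and integration by parts bound the quadratic term. Part (b) makes the penalty negligible. Appendix C.4 contains the calculation. □

**Corollary 5** (Minimax rate and step count). *Fix $\kappa>0$. For $T\ge C_\kappa\sqrt{L\log L}$,*

$$\inf_{\{\alpha_t\}}\ \sup_{p\in\mathcal F_L(\kappa)}D_{\rm KL}(p\|Q_0)=\Theta_\kappa(L/T^2).$$

*For output error at most $\varepsilon$ throughout the class, $O_\kappa(\sqrt{L/\varepsilon}+\sqrt{L\log L})$ steps are sufficient and $\Omega_\kappa(\sqrt{L/\varepsilon})$ steps are necessary.*

*Proof.* The upper bounds follow from Theorem 4. For the lower bounds, choose $\eta\in(0,1)$ with $3\log((2-\eta)/\eta)=\kappa$ and apply (2). □

The two step counts match when $\varepsilon\le1/\log L$. The schedule uses no knowledge of the graph, the couplings or the hidden spins. No bound that passes through the path error can give a sublinear count at fixed accuracy, because the pair target already has path error $\Omega(L/T)$ under every schedule (Anonymous, 2026, Corollary 3).

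### 4.3 Comparing Cubic and Uniform Schedules

Let $p^\star$ be the law of $L$ noisy copies of one hidden bit $U\sim\mathrm{Ber}(3/4)$, each copy being flipped independently with probability $1/4$. Then $p^\star\in\mathcal F_L(3\log3)$. In the fully masked state, $\sum_{j\ne i}\Gamma_{ij}=3(L-1)/64$, so each token has total influence of order $L$.

**Proposition 6** (Failure of uniform increments). *The canonical sampler for $p^\star$ with $\alpha_t=1-t/T$ satisfies*

$$D_{\rm KL}(p^\star\|Q_0)\ge\frac L{160T}-1.$$

*Proof sketch.* The first step draws about $L/T$ independent tokens with a bias toward one. Later steps treat them as strong evidence that $U=1$, so the other phase is almost never produced. Appendix C.5 makes this quantitative. □

At fixed accuracy, this target needs $\Omega(L)$ uniform steps and only $O(\sqrt{L\log L})$ cubic steps.

## 5 Conclusion

Forgetting the reveal history reduces the error of independent updates even when dependence spans the entire sequence. We proved that the rate $L/T^2$, previously computed for independent pairs, is the minimax rate for ferromagnetic targets at every temperature when $T\ge C\sqrt{L\log L}$. We do not know whether it holds throughout the class for smaller $T$. Like the pair result, our theorems assume exact conditional marginals.

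## AI USE STATEMENT

An AI system derived the results and wrote this paper.

## A Extended Related Work

**Accumulated error.** Schedules can be adapted to total correlation and related information measures (Chen et al., 2026; Dmitriev et al., 2026; Zhao & Cai, 2026; Wainwright, 2026; Secchi & Zanella, 2026). These guarantees bound the error before reveal histories are averaged, so they yield sublinear step counts only when that error is small. The total variation bound of Liang et al. (2026) has a discretization term of order at least the length times the step size.

**Output error.** The closest work is Anonymous (2026), whose upper bound we extend and whose lower bound we use. Wu (2026) separates the output error from the error averaged over schedules for fixed count and Beta–Bernoulli targets. Baule (2026) analyzes an exactly solvable model of parallel decoding. Li et al. (2026) study the interactions retained by parallel sampling and their correction. Feng et al. (2025) prove a linear lower bound for random unmasking of a hidden Markov target, so some assumption on the target is necessary.

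**Other samplers.** Sheriff (2026) obtains logarithmically many steps with a dilated reveal order when conditional influence decays exponentially along the sequence. Kawata et al. (2026) use extra probes to exploit a hidden forest. Anari et al. (2025) sample arbitrary targets in $\widetilde O(\sqrt L)$ parallel rounds, with many oracle queries in each round. Theorem 4 concerns the standard random order and one evaluation per step.

**Proof techniques.** Interpolating between an exact process and its discretization is classical (Talay & Tubaro, 1990). Mou et al. (2022) obtain second order KL bounds for Langevin discretization by comparing marginals in place of paths. The decrease of correlations under random conditioning goes back to Montanari (2008) and Raghavendra & Tan (2012). Using positivity to turn a variance bound into a bound on all covariances is familiar from Newman (1980) and Chatterjee (2015). Lemma 8 uses the concentration method of Chatterjee (2007).

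## B Proof Details for General Targets

### B.1 Differentiating along the True Marginals

*Proof of Theorem 1.* Put $\varphi(s)=\mathbb E\log F_s(Z_s)$ for $s\in[0,1)$. This function is smooth between nodes. It is continuous at each interior node, because $\beta\to0$ as $s$ increases to that node. We have $\varphi(0)=\log\mathbb E_{Q_0}[p/Q_0]=0$. On the last interval $\beta=1$, so $F_s$ does not depend on $s$ and equals $p/Q_0$ on complete states. Hence $\varphi(1-)=D_{\rm KL}(p\|Q_0)$.

Let $e=(z,i,y)$ and let $D$ be a batch at $e^+$. The definition of $K$ gives

$$K_z(D\cup\{(i,y)\})=\beta\mu(e)R_e(D)K_{e^+}(D).$$

Multiplying by $F_{s_{k+1}}(e^+\cup D)/F_s(z)$ yields

$$G_z(D\cup\{(i,y)\})=\beta\mu(e)\frac{F_s(e^+)}{F_s(e^-)}R_e(D)G_{e^+}(D).$$

Summing over $D$, and then normalizing, we obtain

$$\frac{F_s(e^+)}{F_s(e^-)}=\frac{w(e)}{\Lambda_e},\qquad G_z\big(D\cup\{(i,y)\}\ \big|\ (i,y)\text{ is in the batch}\big)=\frac{R_e(D)}{\Lambda_e}G_{e^+}(D).\tag{5}$$

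Since $\beta=(s_{k+1}-s)/(1-s)$ and $1-\beta=(1-s_{k+1})/(1-s)$, on the support of $K_z$ we have

$$\partial_s\log K_z(D)=\frac{L-|S(z)|}{1-s}-\frac{|D|}h.$$

Also $L-|S(z)|=\sum_{e^-=z}\mu(e)$ and $\mathbb E_{G_z}|D|=\beta\sum_{e^-=z}\mu(e)w(e)$. Therefore

$$\partial_s\log F_s(z)=\frac1{1-s}\sum_{e:\,e^-=z}\mu(e)\big(1-w(e)\big).$$

For any fixed function $V$, differentiating $P_s$ gives $\frac d{ds}\mathbb EV(Z_s)=\sum_em(e)[V(e^+)-V(e^-)]$. Combining these formulas with (5),

$$\varphi'(s)=\sum_em(e)\big[\log w(e)-\log\Lambda_e+1-w(e)\big].\tag{6}$$

Integration proves (3). □

### B.2 Eliminating the Tilt

*Proof of Theorem 2.* Note that $\delta\le1/2$. We write $a_+$ and $a_-$ for the positive and negative parts of $a$.

**The earliest steps.** Let $\widetilde Q$ be the law of the sampler at level $s_k$. Its revealed set has the same law as under $P_{s_k}$, and each token is drawn with probability at least $\delta$. Hence $P_{s_k}(z)/\widetilde Q(z)\le\delta^{-|S(z)|}$. Since $\mathbb E_{\widetilde Q}F_{s_k}=1$, Jensen's inequality gives

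$$\mathbb E\log F_{s_k}(Z_{s_k})\le D_{\rm KL}(P_{s_k}\|\widetilde Q)\le Ls_k\log(1/\delta).$$

It remains to bound (6) at a fixed level between nodes.

**Expanding the product.** Fix $e$, and identify the tokens of a batch $D$ at $e^+$ with insertions $f$ such that $e\to f$. Write $R_e(D)=\prod_{f\in D}(1+\xi_f)$, with one factor for each token. By the floor, both $|\xi_f|$ and $|\log(1+\xi_f)|$ are at most $d_e(f)/\delta$. Both predictions at each position sum to one, so $\sum_f\mu(f)\xi_f=0$. Define

$$I_e=\sum_{f:\,e\to f}\beta\mu(f)d_e(f)|w(f)-1|,\qquad N_e=\mathbb E_{G_{e^+}}\sum_{f\in D}d_e(f)\min\Big\{1,\sum_{f'\in D\setminus\{f\}}d_e(f')\Big\}.$$

For a given batch, put $a=\sum_{f\in D}(\xi_f)_+$ and $b=\sum_{f\in D}(\xi_f)_-$. Then

$$R_e(D)\ge(1+a)(1-\min\{1,b\})\ge1+a-b-a\min\{1,b\}.$$

Under $G_{e^+}$, the mean of $a-b$ is $\sum_f\beta\mu(f)(w(f)-1)\xi_f$, which is at least $-I_e/\delta$. The mean of $a\min\{1,b\}$ is at most $N_e/\delta^2$. Thus $(1-\Lambda_e)_+\le\delta^{-2}(I_e+N_e)$.

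If $\Lambda_e\ge1/2$, then $(\log\Lambda_e)_-\le2(1-\Lambda_e)_+$. If $\Lambda_e<1/2$, Jensen's inequality gives

$$-\log\Lambda_e\le\delta^{-1}\mathbb E_{G_{e^+}}\sum_{f\in D}d_e(f)\le\delta^{-1}(2+N_e)\le\delta^{-1}\big(4(1-\Lambda_e)+N_e\big).$$

The middle inequality holds because $d_e\le1$, so every minimum in $N_e$ equals one when the sum exceeds two. In both cases,

$$(\log\Lambda_e)_-\le5\delta^{-3}(I_e+N_e).\tag{7}$$

**Conditioning on one token.** The second identity in (5), applied to $f$, gives

$$N_e=\sum_{f:\,e\to f}\beta\mu(f)w(f)d_e(f)M_{e,f},\qquad M_{e,f}=\mathbb E_{G_{f^+}}\Big[\frac{R_f(D)}{\Lambda_f}\min\Big\{1,\sum_{g\in D}d_e(g)\Big\}\Big]\in[0,1].$$

Removing the density $R_f/\Lambda_f$ changes this expectation by at most the total variation distance

$$\mathbb E_{G_{f^+}}(1-R_f/\Lambda_f)_+\le\mathbb E_{G_{f^+}}(\log\Lambda_f-\log R_f)_+\le(\log\Lambda_f)_++\delta^{-1}\mathbb E_{G_{f^+}}\sum_{g\in D}d_f(g).$$

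Set $\gamma(f)=\min\{1,(\log\Lambda_f)_+\}$. Since $M_{e,f}\le1$, we conclude that

$$M_{e,f}\le\gamma(f)+\delta^{-1}\sum_{g:\,f\to g}\beta\mu(g)w(g)\big[d_e(g)+d_f(g)\big],\qquad w(f)M_{e,f}\le|w(f)-1|+M_{e,f}.$$

**Summing over insertions.** Whenever $e\to f$, the two expressions for $m$ give

$$m(e)\beta\mu(f)=(h/s)\,m(f).$$

We apply this once or twice to assign each term to the last insertion of its chain. The result is

$$\sum_em(e)(I_e+N_e)\le\sum_em(e)\big[2hA|w-1|+hA\gamma+\delta^{-1}h^2Bw\big](e).$$

Put $C_0=5\delta^{-4}$. Since $-\log\Lambda_e\le(\log\Lambda_e)_--\gamma(e)$, equations (6) and (7) imply

$$\varphi'(s)\le\sum_em(e)\big[C_0\big(hA|w-1|+hA\gamma+h^2Bw\big)-\gamma-\psi(w)\big](e).\tag{8}$$

**Maximizing over the tilt.** Let $c=(4C_0)^{-2}$. If $\zeta\le c$, then $C_0hA\le1/4$ and $C_0h^2B\le1/4$. The terms in (8) containing $\gamma$ then have a nonpositive sum. For $|t|\le1/2$,

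$$\sup_{w>0}\{t(w-1)-\psi(w)\}=-t-\log(1-t)\le t^2.$$

Taking $t=C_0(hA\operatorname{sign}(w-1)+h^2B)$ bounds the bracket in (8) by $t^2+C_0h^2B\le C\zeta$.

If $\zeta>c$, we use $w\le1/(\beta\delta)$, $\gamma\le1$ and $hA\le\sqrt\zeta\le\zeta/\sqrt c$. The bracket is then at most $C\zeta/\beta$. Integrating from $s_k$ to one proves (4). □

## C Proof Details for Ferromagnetic Targets

### C.1 Comparing Conditional Covariances

The FKG inequality states that increasing functions have nonnegative covariance under any log-supermodular probability law on a Boolean cube (Fortuin et al., 1971). The law (1) is log-supermodular, and this property is preserved by fixing spins and by adding external fields. Hence $\Gamma_{ij}(z)\ge0$ for all $z$.

Write $\bar x_l(z)=\mu_l(1\mid z)$. For distinct masked positions $j,l$, we have $\delta/2\le\Gamma_{jj}(z)\le1/4$ and

$$\bar x_l(z^{j\leftarrow1})-\bar x_l(z^{j\leftarrow0})=\frac{\Gamma_{jl}(z)}{\Gamma_{jj}(z)},\qquad\big|\bar x_l(z^{j\leftarrow x})-\bar x_l(z)\big|=\frac{\Gamma_{jl}(z)}{\mu_j(x\mid z)}\le\frac{\Gamma_{jl}(z)}\delta.\tag{9}$$

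In particular, $A(z,l,u)\le Y_l(z)/(\delta s)$. For distinct masked positions $i,j,l$, the law of total covariance reads

$$\Gamma_{jl}(z)=\sum_y\mu_i(y\mid z)\Gamma_{jl}(z^{i\leftarrow y})+\frac{\Gamma_{ij}(z)\Gamma_{il}(z)}{\Gamma_{ii}(z)}.\tag{10}$$

All terms are nonnegative, so

$$\Gamma_{jl}(z^{i\leftarrow y})\le\Gamma_{jl}(z)/\delta.\tag{11}$$

**Lemma 7** (Removing two tokens). *Every insertion $g=(z,l,u)$ satisfies*

$$B(g)\le\frac C{s^2}\sum_{\substack{i,j\in S(z)\\ i\ne j}}\Gamma_{ij}(z-i-j)\,\Gamma_{il}(z-i).$$

*Proof.* We first claim that, for distinct masked positions $i,j,l$ of a state $z_0$, each of $\Gamma_{jl}(z_0^{i\leftarrow0})$ and $\Gamma_{jl}(z_0^{i\leftarrow1})$ is at most $e^\kappa$ times the other. In the joint model (1), changing $\sigma_i$ from zero to one adds the field $J_{ik}$ to each remaining spin $k$. Add these fields one at a time. If $\sigma_k$ is almost surely constant, its field has no effect. Otherwise, conditioning on $\sigma_k$ under the current law gives

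$$\operatorname{Cov}(\sigma_j,\sigma_l)=\pi_0c_0+\pi_1c_1+\pi_0\pi_1a_ja_l.$$

Here $\pi_y=\Pr(\sigma_k=y)$, $c_y=\operatorname{Cov}(\sigma_j,\sigma_l\mid\sigma_k=y)$, and $a_j=\mathbb E[\sigma_j\mid\sigma_k=1]-\mathbb E[\sigma_j\mid\sigma_k=0]$. The numbers $c_0,c_1,a_j,a_l$ are nonnegative by FKG, and a field at $k$ leaves them unchanged. A field $t\ge0$ changes each of $\pi_0$, $\pi_1$ and $\pi_0\pi_1$ by a factor in $[e^{-t},e^t]$. Since $\sum_kJ_{ik}\le\kappa$, the claim follows.

A chain $e\to f\to g$ corresponds to distinct $i,j\in S(z)$ with $e^-=z-i-j$ and $e^+=z-i$. Consider the four values of $\bar x_l$ obtained by filling positions $i$ and $j$ of $z-i-j$. By (9) and the claim, any two of them differ by at most

$$(2e^\kappa/\delta)\big[\Gamma_{jl}(z-j)+\Gamma_{il}(z-i)\big].$$

Each of $\bar x_l(z-i-j)$, $\bar x_l(z-i)$ and $\bar x_l(z)$ is an average of these four values. Hence $d_e(g)+d_f(g)$ is at most twice the displayed quantity. Finally $d_e(f)\le\Gamma_{ij}(z-i-j)/\delta$ by (9). Summing and using the symmetry between $i$ and $j$ proves the lemma. □

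### C.2 Bounding the Average Influence

*Proof of Proposition 3(a).* Give each position its own retention probability. The expectations defining $v$ are affine in each of these probabilities. Differentiating one position at a time and using (10),

$$-v'(s)=\sum_{i,j,l\text{ distinct}}\mathbb E\Big[\frac{\Gamma_{ij}\Gamma_{il}}{\Gamma_{ii}}(Z_s-i-j-l)\Big]\ge\sum_{i,j,l\text{ distinct}}\mathbb E\big[(\Gamma_{ij}\Gamma_{il})(Z_s-i-j-l)\big]\ge0.\tag{12}$$

Let $|X|=\sum_iX_i$. Two given positions are both masked with probability $(1-s)^2$, and conditional expectation minimizes mean square error. Thus

$$(1-s)^2v(s)\le\mathbb E\operatorname{Var}(|X|\mid Z_s)\le\mathbb E\Big(|X|-\frac1s\sum_{i\in S(Z_s)}X_i\Big)^2\le\frac{L(1-s)}s.$$

This gives $v(s)\le2L/s$ for $s\le1/2$. For larger $s$, monotonicity gives $v(s)\le v(1/2)\le4L$.

For any function $V$ of a state and a masked position, $\sum_{e=(z,l,u)}m(e)V(z,l)=\sum_l\mathbb EV(Z_s-l,l)$. Therefore $\sum_em(e)A(e)^2\le(\delta s)^{-2}\sum_l\mathbb EY_l(Z_s)^2$. Expand the square. Each diagonal term requires one revealed position, and these terms contribute at most $sv(s)$ to $\sum_l\mathbb EY_l^2$. The term indexed by $i\ne j$ requires two revealed positions. With $z_0=Z_s-i-j-l$, it contributes

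$$s^2\,\mathbb E\big[\Gamma_{il}(z_0^{j\leftarrow X_j})\Gamma_{jl}(z_0^{i\leftarrow X_i})\big]\le s^2\delta^{-2}\,\mathbb E[\Gamma_{il}(z_0)\Gamma_{jl}(z_0)]$$

by (11). With (12), this shows $\sum_em(e)A(e)^2\le C(v/s-v')$. In the same way, Lemma 7, (11) and (12) give

$$\sum_em(e)B(e)\le C\sum_{i,j,l\text{ distinct}}\mathbb E\big[\Gamma_{ij}(z_0)\Gamma_{il}(z_0^{j\leftarrow X_j})\big]\le-Cv'(s).\qquad\square$$

### C.3 Bounding the Largest Influence

**Lemma 8** (Concentration of prediction residuals). *For a fixed set $S$ of positions, let*

$$W_S=\sum_{j\in S}\big(X_j-\mathbb E[X_j\mid X_{S\setminus\{j\}}]\big).$$

*Then $\mathbb Ee^{\lambda W_S}\le e^{|S|\lambda^2/2}$ for every real $\lambda$.*

*Proof.* Fix $j\in S$ and condition on $X_{S\setminus\{j\}}$. Let $\pi_y$ be the conditional probability that $X_j=y$, and let $W^y$ be the resulting value of $W_S$. Raising $X_j$ increases its own residual by one. By (9), it cannot increase any other residual. Hence $W^1-W^0\le1$. For $\lambda>0$, this implies

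$$\mathbb E\big[(X_j-\pi_1)e^{\lambda W_S}\mid X_{S\setminus\{j\}}\big]=\pi_0\pi_1\big(e^{\lambda W^1}-e^{\lambda W^0}\big)\le\lambda\pi_1e^{\lambda W^1},$$

$$\mathbb E\big[(\pi_1-X_j)e^{-\lambda W_S}\mid X_{S\setminus\{j\}}\big]=\pi_0\pi_1\big(e^{-\lambda W^0}-e^{-\lambda W^1}\big)\le\lambda\pi_0e^{-\lambda W^0}.$$

Each right side is at most $\lambda$ times the conditional mean of the corresponding exponential. Averaging and summing over $j$ gives $\frac d{d\lambda}\log\mathbb Ee^{\pm\lambda W_S}\le\lambda|S|$. Integration from zero finishes the proof. □

*Proof of Proposition 3(b).* For $g=(z,l,u)$, we have $A(g)\le Y(z)/(\delta s)$. Lemma 7 gives

$$B(g)\le\frac C{s^2}\sum_{i\in S(z)}\Gamma_{il}(z-i)Y_i(z)\le\frac{CY(z)^2}{s^2}.$$

For the tail bound, fix $i$ and put $S=S(Z_s)\cup\{i\}$. This set is independent of $X$. For $|\lambda|\le1$, Lemma 8 gives

$$\mathbb Ee^{\lambda W_S}\le e^{\lambda^2/2}\big(1+s(e^{\lambda^2/2}-1)\big)^L\le2e^{Ls\lambda^2}.$$

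Markov's inequality with $|\lambda|=\min\{1,r/(2Ls)\}$ yields

$$\Pr(|W_S|\ge r)\le4\exp\big(-\min\{r^2/(4Ls),\,r/2\}\big).$$

Condition on $Z_s-i$, and let $W^0,W^1$ be the values of $W_S$ for the two values of $X_i$. By (9),

$$W^0-W^1=\sum_{j\in S\setminus\{i\}}\frac{\Gamma_{ij}}{\Gamma_{ii}}(Z_s-i-j)-1\ge4Y_i(Z_s)-1.$$

If $Y_i(Z_s)\ge r\ge1$, then one of $|W^0|,|W^1|$ is at least $r$. That value occurs with conditional probability at least $\delta$. Hence $\Pr(Y_i(Z_s)\ge r)\le\delta^{-1}\Pr(|W_S|\ge r)$, and a union bound over $i$ completes the proof. □

### C.4 Integrating over the Cubic Schedule

*Proof of Theorem 4.* Assume $T\ge C_1\sqrt{L\log L}$, with $C_1$ sufficiently large in terms of $\kappa$. In particular $T$ is large and $L\le T^2$. The nodes are $s_k=(k/T)^3$. For $k\ge1$ and $s\in[s_k,s_{k+1})$,

$$h\le7k^2/T^3\le7s^{2/3}/T.$$

Apply Theorem 2 with $k=\lceil T^{1/3}\rceil$. The corresponding node $s_*$ lies in $[T^{-2},8T^{-2}]$, so the first term of (4) is at most $CL/T^2$.

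By Proposition 3(a) and integration by parts,

$$\int_{s_*}^1\sum_em(e)\zeta(e)\,ds\le\frac C{T^2}\int_{s_*}^1s^{4/3}\Big(\frac vs-v'\Big)ds\le\frac C{T^2}\Big(s_*^{4/3}v(s_*)+\frac73\int_{s_*}^1s^{1/3}v\,ds\Big).$$

Since $v(s)\le4L/s$, this is at most $CL/T^2$.

It remains to bound the penalty. By Proposition 3(b), the inequality $\zeta(e)>c$ forces $Y(e^-)\ge r$, where $r=c'Ts^{1/3}$ and $c'>0$ depends only on $\kappa$. For $s\ge s_*$,

$$r\ge c'T^{1/3}\ge1,\qquad r^2/(Ls)\ge c'^2T^2/L.$$

We also have $\zeta\le Ch^2L^2/s^2$, because $Y\le L$, and $\sum_{e^-=z}m(e)/\beta\le LP_s(z)/h$. Consequently,

$$\sum_e\frac{m(e)\zeta(e)}\beta\mathbf 1\{\zeta(e)>c\}\le\frac{CL^3}{s^2}\Pr(Y(Z_s)\ge r)\le CT^{12}\exp\big(-c''\min\{T^2/L,\,T^{1/3}\}\big).$$

If $T\le L$, then $T^2/L\ge C_1^2\log T$. If $T>L$, then $T^2/L\ge T$. For large $C_1$, the exponential is therefore at most $T^{-14}$. The penalty contributes at most $C/T^2$, which proves the theorem. □

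### C.5 Losing a Phase under Uniform Increments

*Proof of Proposition 6.* We may assume $L\ge32T$, since otherwise the stated bound is negative. Let $b(z)$ be the number of revealed ones minus the number of revealed zeros. The posterior odds of $U=1$ are $3^{1+b(z)}$. Thus $\mu_i(1\mid z)\ge5/8$ whenever $b(z)\ge0$.

Run the sampler with independent uniform variables $V_i$ on $[0,1]$, setting token $i$ to one when $V_i\le\mu_i(1\mid z)$. Let $b_k'$ be the sum of $2\cdot\mathbf 1\{V_i\le5/8\}-1$ over the positions revealed in the first $k$ steps. If every $b_k'$ is nonnegative, induction shows that $b\ge b_k'$ after step $k$ for every $k$. Each position is revealed by step $k$ independently with probability $k/T$, so

$$\Pr(b_k'<0)\le\mathbb E(3/5)^{b_k'/2}=\Big(1-\frac kT\Big(1-\frac{\sqrt{15}}4\Big)\Big)^L\le e^{-kL/(32T)}.$$

Let $E$ be the event that the complete sequence has $b<0$. A union bound gives $Q_0(E)\le2e^{-L/(32T)}$. Hoeffding's inequality, conditional on $U=0$, gives $p^\star(E)\ge(1-e^{-L/8})/4\ge1/5$. By data processing,

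$$D_{\rm KL}(p^\star\|Q_0)\ge p^\star(E)\log\frac1{Q_0(E)}-\log2\ge\frac15\Big(\frac L{32T}-\log2\Big)-\log2\ge\frac L{160T}-1.\qquad\square$$
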